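\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tW}{\widetilde W}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{An Ehrhard Inequality for the Extremal Index\\ of Brown--Resnick Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

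\begin{document}
\maketitle

\begin{abstract}
Let $\theta(\gamma)$ be the extremal index of the stationary Brown--Resnick random field on $\Z^d$ with variogram $\gamma$, and let $\Phi$ be the standard normal distribution function. We prove that $\Phi^{-1}(\theta(\gamma_\lambda))$ is concave in $\lambda$ for every family of variograms $\gamma_\lambda$ such that $\sqrt{\gamma_\lambda(t)}$ is concave in $\lambda$ at each lag $t$. In particular, the extremal index is a log-concave function of the variogram, and the variograms with positive extremal index form a convex set. Further, the extremal index is at most the product of the extremal indices along the coordinate axes. For Gaussian random fields with stationary increments and continuous paths the generalised Pickands constant is log-concave too, and it satisfies a Brunn--Minkowski inequality for variograms that are homogeneous of a common degree.
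\end{abstract}

\noindent\textbf{MSC:} Primary 60G15; secondary 60G70, 60E15.\\
\textbf{Keywords:} Brown--Resnick random fields; extremal index; Pickands constants; Ehrhard inequality; Brunn--Minkowski inequality; Slepian inequality.

\section{Introduction}
Extremal indices of Brown--Resnick random fields (rf's) are the discrete counterparts of Pickands constants, see \cite{DM}. Many representations are available for these quantities, e.g., \cite{DY,DM,WS}, and Hashorva \cite{H} gives a unified treatment for all stationary max-stable rf's on $\Z^d$. Closed expressions are rare, the basic ones coming from Brownian motion and from linear Gaussian rf's. Much of the literature is therefore concerned with bounds, see \cite{Shao,DK,Harper}, and its main tool is Gaussian comparison of Slepian type. This is a first-order tool: it compares two models when one variogram dominates the other at every lag. Here we establish its second-order counterpart.

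Let $W(t),t\in\Z^d$ be a centered Gaussian rf with $W(0)=0$ and stationary increments. Write
$$\gamma(t)=\sigma^2(t)=\Var W(t),\qquad \tW(t)=W(t)-\gamma(t)/2,\qquad Z(t)=e^{\tW(t)}$$
and call $\gamma$ the variogram. The Brown--Resnick rf of \cite{BR,KSH} is
$$X(t)=\max_{i\ge1}P_i^{-1}Z_i(t),\quad t\in\Z^d,$$
where the $P_i$'s form a unit rate Poisson process on $(0,\infty)$, independent of the independent copies $Z_i$ of $Z$. It is stationary and max-stable with unit Fr\'echet marginals, and its extremal index is
\begin{equation}\label{theta}
\theta(\gamma)=\lim_{n\to\infty}n^{-d}\,\E{\max_{t\in\Lambda_n}Z(t)},\qquad \Lambda_n=\{1,\ldots,n\}^d .
\end{equation}
Three properties of $\theta$ recorded in \cite{H} are our point of departure. First, $\theta(\gamma)>0$ if and only if $\sum_tZ(t)<\infty$ with positive probability \cite[Lem 3.5]{H}. Second, $\theta(\gamma)$ increases with $\gamma$, see \cite[Lem 5.1]{H} and \cite[Thm 3.1]{DH}. Third, $\theta$ factorises if $Z$ is a product of independent rf's in separate coordinates \cite[Rem 3.7]{H}. Since variograms form a convex cone, and sums of variograms are the usual way to build models, we are led to ask:

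\medskip\noindent
\textbf{Question 1:} How does $\theta$ behave when variograms are averaged? Is its positivity preserved?

\medskip\noindent
\textbf{Question 2:} What remains of the factorisation when $Z$ is not a product?

\medskip
Let $\Phi$ be the standard normal distribution function. We prove that for all variograms $\gamma_0,\gamma_1$ on $\Z^d$ and all $\lambda\in(0,1)$
\begin{equation}\label{ehr}
\Phi^{-1}\bigl(\theta((1-\lambda)\gamma_0+\lambda\gamma_1)\bigr)\ge(1-\lambda)\Phi^{-1}(\theta(\gamma_0))+\lambda\Phi^{-1}(\theta(\gamma_1)).
\end{equation}
This has the form of Ehrhard's inequality \cite{Ehr}, with variograms in place of convex sets. Our main result, Theorem \ref{main}, is stronger: $\Phi^{-1}(\theta)$ is concave along any family of variograms whose \emph{square roots} are concave in the parameter. As for Question 2, the factorisation turns into an upper bound valid for every variogram. For rf's on $\R^d$ with continuous paths we deduce that the generalised Pickands constant $\HH$ is log-concave, and that
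$$\HH(\gamma_0+\gamma_1)^{\alpha/d}\ge\HH(\gamma_0)^{\alpha/d}+\HH(\gamma_1)^{\alpha/d}$$
if both variograms are homogeneous of degree $\alpha$. The case $\alpha=2$ is Minkowski's determinant inequality.

The closest earlier results that we know of come from spin glass theory. Chen, Ho and Issa \cite[Prop 5.5]{CHI} show that the quenched free energy of a finite Gaussian system with a transitive symmetry group is concave in the covariance. Related concavity in the variances of Ising couplings is derived in \cite{PT} from the Brascamp--Lieb inequality for conditional laws of the disorder. We use that device too, together with the idea, familiar from \cite{CFM}, of removing a mean by symmetry before applying a variance inequality. The quenched free energy is the mean of a smoothed maximum. The extremal index is an exponential moment of the maximum in infinite volume, and it is itself not concave in $\gamma$. Our proof compares its second variation in $\sigma$ with that of the Gaussian measure of a single translated cone. This is done on a discrete torus, since the inequality is false for finite windows of $\Z^d$.

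The paper is arranged as follows. Section 2 fixes notation and treats finite groups. Section 3 contains the main theorem and its consequences on $\Z^d$, and Section 4 deals with Pickands constants. Examples are given in Section 5, among them an explicit bound for the classical Pickands constants. The proofs are in Section 6, and an Appendix collects auxiliary results.

\section{Preliminaries}
We write $\varphi=\Phi'$, $\bar\Phi=1-\Phi$ and $|\cdot|$ for the Euclidean norm. Concave functions may take the value $-\infty$, and $\Phi^{-1}(0)=\ln0=-\infty$. The square root of a variogram is always denoted by $\sigma$, with the same subscripts.

\subsection{Extremal coefficients and ties}
Let $G$ be $\Z^d$ or a finite abelian group with $|G|\ge2$. A variogram on $G$ is a function $\gamma$ such that $\Var(W(t)-W(s))=\gamma(t-s)$ for some centered Gaussian rf $W$ on $G$ with $W(0)=0$. Define $\tW,Z$ as above and for finite $A\subset G$ set
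$$\ell_\gamma(A)=\E{\max_{t\in A}Z(t)} .$$
By \cite{KSH}, $\ell_\gamma(A)$ is unchanged if $Z(t)$ is replaced by $e^{\xi(t)-\Var\xi(t)/2}$, where $\xi$ is any centered Gaussian vector with $\Var(\xi(t)-\xi(s))=\gamma(t-s)$, $s,t\in A$. It is continuous in $\gamma$, and translation invariant and subadditive in $A$. Hence the limit in \eqref{theta} is an infimum, and $\theta$ is upper semicontinuous under pointwise convergence of variograms. For finite $G$ we put $\theta(\gamma)=\ell_\gamma(G)/|G|$.

Suppose that $\gamma(t)>0$ for $t\ne0$. Splitting according to the location $s$ of the maximum and tilting by $Z(s)$ gives $\ell_\gamma(A)=\sum_{s\in A}\mathbb P\{\tW(t-s)<0,\ t\in A\setminus\{s\}\}$. Thus for both kinds of $G$ we have the well-known formula
\begin{equation}\label{cell}
\theta(\gamma)=\pk{\tW(t)<0\text{ for all }t\ne0}.
\end{equation}
For such $\gamma$, $t\neq0$ and $T\subset G$ define the tie probabilities
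$$q^T_\gamma(t)=\pk{\tW(s)<0\text{ for all }s\in T\setminus\{0,t\}\ \Big|\ \tW(t)=0},\qquad q_\gamma(t)=q_\gamma^G(t),$$
with the usual Gaussian conditioning. We need the following quantitative form of the comparison in \cite{DH,H}, which is an analogue of Berman's inequality \cite{Berman}.

\begin{lem}\label{comp}
For any two variograms $\gamma_0,\gamma_1$ on $G$
$$\theta(\gamma_0)-\theta(\gamma_1)\le\sum_{t\ne0}\bigl(\Phi(\sigma_0(t)/2)-\Phi(\sigma_1(t)/2)\bigr)_+ .$$
In particular $\theta$ is non-decreasing, and $\theta(\gamma_n)\to\theta(\gamma)$ if $\gamma_n\downarrow\gamma$ pointwise.
\end{lem}

\subsection{Finite groups}
A variogram is non-degenerate on a finite set $A$ if $\sum_{i,j\in A}x_ix_j\gamma(i-j)<0$ for all $x\ne0$ with $\sum_ix_i=0$. Adding a nugget $\eta\,\ind{t\ne0}$, $\eta>0$ makes any variogram non-degenerate. For finite $G$ let $\mathcal U_G$ be the set of square roots of variograms that are non-degenerate on $G$. It is open in the space $\mathcal E_G$ of even functions on $G$ vanishing at $0$. The next result is the core of the paper.

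\begin{prop}\label{finite}
If $G$ is a finite abelian group, then $z(\sigma)=\Phi^{-1}(\theta(\sigma^2))$ is smooth on $\mathcal U_G$. For all $\sigma\in\mathcal U_G$ and $a\in\mathcal E_G$
\begin{equation}\label{grad}
\frac{d}{ds}z(\sigma+sa)\Big|_{s=0}=\frac1{2\varphi(z(\sigma))}\sum_{t\ne0}\varphi(\sigma(t)/2)\,q_{\sigma^2}(t)\,a(t)
\end{equation}
and
\begin{equation}\label{hess}
\frac{d^2}{ds^2}z(\sigma+sa)\Big|_{s=0}\le0 .
\end{equation}
\end{prop}

\begin{rem}\label{window}
i) If $G=\Z/2\Z$, then $z(\sigma)=\sigma(1)/2$ and \eqref{hess} is an equality. This explains the choice of both $\Phi^{-1}$ and $\sigma$.

ii) Extremal coefficients of finite windows are in general not even log-concave in $\gamma$. On $\Z^2$ take $\gamma_0(t)=\ind{t_1\ne0}$, $\gamma_1(t)=\ind{t_2\ne0}$ and $A=\{(i,0),(0,i):1\le i\le n\}$. For $n$ points with all variogram values equal to $c$ we have $\ln\ell\sim\sqrt{c\ln n}$ as $n\to\infty$. Hence $\ln\ell_{\gamma_0}(A)=\ln\ell_{\gamma_1}(A)\sim\sqrt{\ln n}$, whereas $\ln\ell_{(\gamma_0+\gamma_1)/2}(A)\sim\sqrt{(\ln n)/2}$.
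\end{rem}

\section{Concavity, positivity \& product bounds}
Lemma \ref{comp} says that if $\sigma_\lambda(t)$ is monotone increasing in $\lambda$ at every lag, then so is the extremal index. Concavity is inherited in the same way.

\begin{theo}\label{main}
Let $\gamma_\lambda$, $\lambda\in[0,1]$ be variograms on $\Z^d$. If $\lambda\mapsto\sigma_\lambda(t)$ is concave for every $t\in\Z^d$, then
$$\lambda\mapsto\Phi^{-1}(\theta(\gamma_\lambda))\qquad\text{and}\qquad\lambda\mapsto\ln\theta(\gamma_\lambda)$$
are concave on $[0,1]$. In particular, \eqref{ehr} holds for any two variograms.
\end{theo}

\begin{rem}
i) If $\sigma_0\sigma_1$ is a variogram, as it is for $\sigma_i(t)=c_i|t|^{\alpha_i/2}$ with $\alpha_i\in(0,2]$, then the theorem applies to $\sigma_\lambda=(1-\lambda)\sigma_0+\lambda\sigma_1$. This improves \eqref{ehr}, since $\sigma_\lambda^2\le(1-\lambda)\gamma_0+\lambda\gamma_1$.

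ii) Each member of the family has to be a variogram. We do not know whether the pointwise bound $\sigma\ge(1-\lambda)\sigma_0+\lambda\sigma_1$ for three variograms suffices for $\Phi^{-1}(\theta(\gamma))$ to dominate the right-hand side of \eqref{ehr}.
\end{rem}

Define the critical scale $c_*(\gamma)=\inf\{c>0:\theta(c\gamma)>0\}\in[0,\infty]$. It is the square of the dissipativity threshold studied in \cite{AIM}. The following corollary completes the answer to Question 1.

\begin{cor}\label{convex}
i) The set of variograms on $\Z^d$ with positive extremal index is convex, and
$$\frac1{c_*(\gamma_0+\gamma_1)}\ge\frac1{c_*(\gamma_0)}+\frac1{c_*(\gamma_1)} .$$
ii) If $\boldsymbol\gamma$ is a random variogram on $\Z^d$ with $\bar\gamma(t)=\E{\boldsymbol\gamma(t)}<\infty$ for all $t$, then $\ln\theta(\bar\gamma)\ge\E{\ln\theta(\boldsymbol\gamma)}$.
\end{cor}

We turn to Question 2. Among all Brown--Resnick rf's with given restrictions to two complementary coordinate sublattices, the product model has the largest extremal index.

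\begin{theo}\label{product}
Let $\gamma$ be a variogram on $\Z^d$. If $\Z^d=\Z^k\times\Z^{d-k}$ with $1\le k<d$, and $\gamma'(s)=\gamma(s,0)$, $\gamma''(t)=\gamma(0,t)$, then
\begin{equation}\label{fischer}
\theta(\gamma)\le\theta(\gamma')\,\theta(\gamma''),
\end{equation}
with equality if $\gamma(s,t)=\gamma'(s)+\gamma''(t)$. Moreover, for any linearly independent $b_1,\ldots,b_d\in\Z^d$
\begin{equation}\label{hadamard}
\theta(\gamma)\le\prod_{i=1}^d\bigl(2\Phi(\sigma(b_i)/2)-1\bigr).
\end{equation}
\end{theo}

\begin{rem}
i) If $\gamma(s,t)=\gamma(s,-t)$, then \eqref{fischer} follows from Lemma \ref{comp} alone. In general $\gamma(s,t)$ and $\gamma'(s)+\gamma''(t)$ are not comparable.

ii) Inequality \eqref{fischer} fails for general max-stable rf's. If $V$ and $V_t$, $t\in\Z^2$ are independent unit Fr\'echet random variables and $p\in(0,1)$, then $\max(pV_t,(1-p)V)$ has extremal index $p$ on $\Z^2$ as well as on each axis.
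\end{rem}

A concave function lies below its tangents. Hence one model with known tie probabilities gives an upper bound for all others, with no ordering of the variograms.

\begin{theo}\label{tangent}
Let $\gamma_0,\gamma_1,\kappa$ be variograms on $\Z^d$ with $\kappa\ge\sigma_0\sigma_1$, and suppose that $\gamma_0(t)/\ln|t|\to\infty$ as $|t|\to\infty$. Then $\theta_0=\theta(\gamma_0)\in(0,1)$, the series
$$D=\sum_{t\ne0}\varphi(\sigma_0(t)/2)\,q_{\gamma_0}(t)\,\frac{\kappa(t)-\gamma_0(t)}{2\sigma_0(t)}$$
converges absolutely, and with $z_0=\Phi^{-1}(\theta_0)$
$$\theta(\gamma_1)\le\Phi\bigl(z_0+D/\varphi(z_0)\bigr)\le\theta_0\,e^{D/\theta_0}.$$
\end{theo}

The choice $\kappa=(\gamma_0+\gamma_1)/2$ is always allowed. It shows that, for $\gamma_0$ as in the theorem, $\theta(\gamma_1)\le\theta(\gamma_0)$ holds as soon as one weighted average of $\gamma_1-\gamma_0$ is non-positive.

\section{Pickands constants}
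Let $\mathcal C_d$ be the convex cone of variograms of centered Gaussian rf's $W(t),t\in\R^d$ with stationary increments, $W(0)=0$ and continuous paths. For $\gamma\in\mathcal C_d$ the generalised Pickands constant is
$$\HH(\gamma)=\lim_{n\to\infty}n^{-d}\,\E{\sup_{t\in[0,n]^d}Z(t)}\in[0,\infty).$$

\begin{theo}\label{pick}
i) If $\gamma_\lambda\in\mathcal C_d$, $\lambda\in[0,1]$ and $\lambda\mapsto\sigma_\lambda(t)$ is concave for every $t$, then $\lambda\mapsto\ln\HH(\gamma_\lambda)$ is concave. In particular $\HH$ is log-concave on $\mathcal C_d$.

ii) If $\gamma_0,\gamma_1\in\mathcal C_d$ are homogeneous of degree $\alpha\in(0,2]$, then
$$\HH(\gamma_0+\gamma_1)^{\alpha/d}\ge\HH(\gamma_0)^{\alpha/d}+\HH(\gamma_1)^{\alpha/d}.$$

iii) If $\gamma',\gamma''$ are the restrictions of $\gamma\in\mathcal C_d$ to a proper non-zero subspace and to its orthogonal complement, then $\HH(\gamma)\le\HH(\gamma')\HH(\gamma'')$.

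iv) Let $\bar\gamma(t)=\E{\gamma(Ot)}$, with $O$ uniformly distributed on the orthogonal group. If $\gamma,\bar\gamma\in\mathcal C_d$, then $\HH(\gamma)\le\HH(\bar\gamma)$.
\end{theo}

\section{Examples}
We first apply the results to the two classical solvable models, and then to isotropic fractional Brownian rf's.

\subsection{Quadratic variograms and lattices}
Let $\gamma(t)=|Mt|^2$ with $M$ an invertible $d\times d$ matrix. Then $W(t)=\langle Mt,\zeta\rangle$ for a standard Gaussian vector $\zeta$, and by \eqref{cell} $\theta(\gamma)=\pk{\zeta\in V}$, where $V$ is the Voronoi cell of the lattice $L=M\Z^d$. Theorem \ref{main} shows that $\Phi^{-1}(\pk{\zeta\in V})$ is a concave function of the Gram matrix $M^\top M$. By \eqref{hadamard}
$$\pk{\zeta\in V}\le\prod_{i=1}^d\bigl(2\Phi(|v_i|/2)-1\bigr)$$
for any linearly independent $v_1,\ldots,v_d\in L$. Thus for given lengths of the basis vectors, an orthogonal basis maximises the Gaussian measure of the Voronoi cell. On $\R^d$ we have $\HH(\gamma)=(2\pi)^{-d/2}|\det M|$, so that statements ii) and iii) of Theorem \ref{pick} reduce to the determinant inequalities of Minkowski and Fischer.

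\subsection{Comparison with Brownian motion}
Let $d=1$ and $\gamma_0(n)=c|n|$, $c>0$. Then $\tW$ consists of two independent random walks. By the Sparre Andersen formula \cite[Ch.\ XII.7]{Feller}, each of them stays negative with probability $p=\exp(-\sum_{n\ge1}n^{-1}\bar\Phi(\sqrt{cn}/2))$, so that $\theta_0=p^2$. Given $\tW(n)=0$, the parts of the path before $0$, between $0$ and $n$, and after $n$ are independent. The increments of the middle part are exchangeable, and almost surely exactly one of their $n$ cyclic shifts has negative partial sums up to time $n-1$. Hence $q_{\gamma_0}(\pm n)=\theta_0/n$. Theorem \ref{tangent} now gives
\begin{equation}\label{rw}
\theta(\gamma)\le\exp\Bigl(\sum_{n\ge1}\frac1n\Bigl[\varphi\bigl(\sqrt{cn}/2\bigr)\frac{\kappa(n)-cn}{\sqrt{cn}}-2\bar\Phi\bigl(\sqrt{cn}/2\bigr)\Bigr]\Bigr)
\end{equation}
for every variogram $\gamma$ on $\Z$, every $c>0$ and every variogram $\kappa$ with $\kappa(n)\ge\sqrt{c|n|\gamma(n)}$. Together with \eqref{fischer} this yields explicit bounds in all dimensions. For the classical Pickands constants $H_\alpha=\HH(2|t|^\alpha)$, $t\in\R$ we obtain:

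\begin{cor}\label{classical}
For all $\alpha\in(0,2]$
$$H_\alpha\le\frac4{e^2}\Bigl(\frac{e\,\Gamma(1+\alpha/2)}{\sqrt\pi}\Bigr)^{2/\alpha}.$$
\end{cor}

\begin{rem}
At $\alpha=1$ the bound equals $H_1=1$, and its derivative there is minus Euler's constant. This is the slope of $H_\alpha$ obtained in \cite{DRW} by a path integral expansion. By the convexity of $\ln\Gamma$ the bound is smaller than $1$ on $(1,2]$. It is of no use for small $\alpha$, for which we refer to \cite{Shao,Harper}.
\end{rem}

\subsection{Isotropic Pickands constants}
Let $H_{\alpha,d}=\HH(2|t|^\alpha)$, $t\in\R^d$, and let $U$ be uniform on the unit sphere. The variogram $2\sum_i|t_i|^\alpha$ has Pickands constant $H_\alpha^d$, and its rotational average is $2d\,\E{|U_1|^\alpha}|t|^\alpha$. By Theorem \ref{pick} iv) and scaling
$$H_{\alpha,d}\ge\bigl(d\,\E{|U_1|^\alpha}\bigr)^{-d/\alpha}H_\alpha^d ,$$
with equality for $\alpha=2$. Pointwise comparison with the same product model gives the constant $d^{1-\alpha/2}$ in place of $d\,\E{|U_1|^\alpha}$, which is strictly worse if $\alpha<2$ and $d\ge2$. For L\'evy's Brownian motion in the plane the lower bound rises from $1/2$ to $\pi^2/16$.

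\section{Proofs}
We begin with formulas for the first two derivatives of $\ell=\ell_\gamma(A)$. Let $A\subset G$ be finite with $|A|\ge2$ and let $\gamma$ be non-degenerate on $A$. Write $\gamma_{ij}=\sigma_{ij}^2=\gamma(i-j)$. For a large constant $v$ the matrix $R=(v-\gamma_{ij}/2)_{i,j\in A}$ is positive definite. If $\xi$ is a centered Gaussian vector with covariance $R$ and density $p$, then
$$\ell=e^{-v/2}\int_{\R^A}\Psi(x)p(x)\,dx,\qquad\Psi(x)=\exp\Bigl(\max_{i\in A}x_i\Bigr).$$
The same $v$ serves for all nearby matrices $(\gamma_{ij})$, so that $\ell$ is a smooth function of them.

Let $\be_i$ be the unit vectors of $\R^A$ and $u_{ij}=\be_i-\be_j$. Consider the convex cones
$$C_i=\{x:x_i>x_k\text{ for }k\ne i\},\qquad F_{ij}=\{x:x_i=x_j>x_k\text{ for }k\ne i,j\}$$
and, with $dS$ denoting surface measure, the finite measures
$$\nu_i=e^{x_i-v/2}p(x)\,dx\ \text{ on }C_i,\qquad\nu_{ij}=2^{-1/2}e^{x_i-v/2}p(x)\,dS(x)\ \text{ on }F_{ij}.$$
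The function $e^{x_i-v/2}p(x)$ is the density of $\xi+R\be_i$, and under this density $(x_k-x_i)_{k\in A}$ has the law of $(\tW(k-i))_{k\in A}$. Therefore the total mass of $\nu_{ij}$ is
\begin{equation}\label{mass}
|\nu_{ij}|=\sigma_{ij}^{-1}\varphi(\sigma_{ij}/2)\,q_\gamma^{A-i}(j-i).
\end{equation}
We have $\nabla\Psi=e^{x_i}\be_i$ on $C_i$. When $F_{ij}$ is crossed in the direction of its unit normal $u_{ij}/\sqrt2$, the gradient jumps by $e^{x_i}u_{ij}$. Integrating by parts twice, we get for any symmetric matrix $M(x)$ with polynomial entries
\begin{equation}\label{parts}
e^{-v/2}\int\Psi\sum_{k,l}\partial_k\partial_l(M_{kl}\,p)\,dx=\sum_i\int M_{ii}\,d\nu_i+\sum_{\{i,j\}}\int u_{ij}^\top Mu_{ij}\,d\nu_{ij},
\end{equation}
where the last sum is over unordered pairs of distinct points.

Let $\Delta$ be a symmetric matrix with zero diagonal, and denote by $\ell'[\Delta]$, $\ell''[\Delta]$ the derivatives of $\ell$ at $s=0$ along $(\gamma_{ij}+s\Delta_{ij})$. The covariance is then $R+sQ$ with $Q=-\Delta/2$, and $u_{ij}^\top Qu_{ij}=\Delta_{ij}$. Set
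$$B=\tfrac12QR^{-1},\qquad L_i(x)=(Bx)_i,\qquad L_{ij}=L_i-L_j .$$
The heat equation for Gaussian densities \cite{Plackett} gives, at $s=0$,
$$\partial_sp=\frac12\sum_{k,l}Q_{kl}\partial_k\partial_lp=-\operatorname{div}(p\,Bx),\qquad
\partial_s^2p=\frac14\sum_{k,l}\partial_k\partial_l\bigl(Q(\nabla^2p)Q\bigr)_{kl},$$
and $\frac14Q(\nabla^2p)Q=\bigl((Bx)(Bx)^\top-BRB^\top\bigr)p$. Hence by \eqref{parts}, and by a single integration by parts for the second equality below,
\begin{align}
\ell'[\Delta]&=\frac12\sum_{\{i,j\}}\Delta_{ij}|\nu_{ij}|=\sum_i\int L_i\,d\nu_i,\label{first}\\
\ell''[\Delta]&=\sum_i\int\bigl(L_i^2-\Var L_i(\xi)\bigr)d\nu_i+\sum_{\{i,j\}}\int\bigl(L_{ij}^2-\Var L_{ij}(\xi)\bigr)d\nu_{ij}.\label{second}
\end{align}
In particular, along a smooth path $\gamma_\lambda$ of variograms that are non-degenerate on $A$, \eqref{mass} and \eqref{first} yield
\begin{equation}\label{path}
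\frac d{d\lambda}\ell_{\gamma_\lambda}(A)=\sum_{i,j\in A,\ i\ne j}q_{\gamma_\lambda}^{A-i}(j-i)\,\frac d{d\lambda}\Phi(\sigma_\lambda(j-i)/2).
\end{equation}

\begin{proof}[Proof of Lemma \ref{comp}]
Add the same nugget to $\gamma_0$ and $\gamma_1$ and integrate \eqref{path} along the segment between them. Each $\sigma_\lambda(t)$ is monotone in $\lambda$ and the tie probabilities lie in $[0,1]$. Letting the nugget tend to $0$ we obtain
$$\ell_{\gamma_0}(A)-\ell_{\gamma_1}(A)\le\sum_{i,j\in A,\ i\ne j}\bigl(\Phi(\sigma_0(j-i)/2)-\Phi(\sigma_1(j-i)/2)\bigr)_+ .$$
Divide by $|A|$ and take $A=G$, or $A=\Lambda_n$ with $n\to\infty$. The last claim follows from monotonicity and upper semicontinuity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
Take $A=G$. By \eqref{cell} and non-degeneracy $\theta(\sigma^2)\in(0,1)$, so $z$ is smooth, and \eqref{grad} follows from \eqref{path}. Put $f(s)=\theta((\sigma+sa)^2)$, $a_{ij}=a(i-j)$ and $\Delta_{ij}=2\sigma_{ij}a_{ij}$. Since $(\sigma_{ij}+sa_{ij})^2=\gamma_{ij}+s\Delta_{ij}+s^2a_{ij}^2$, the chain rule and \eqref{first} give
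\begin{equation}\label{chain}
|G|f'(0)=\ell'[\Delta],\qquad|G|f''(0)=\ell''[\Delta]+\sum_{\{i,j\}}a_{ij}^2|\nu_{ij}| .
\end{equation}

We first bound the terms of \eqref{second} that belong to the faces $F_{ij}$. Since $\gamma$ and $a$ are even, the permutation $k\mapsto i+j-k$ of $G$ preserves the matrices $R$, $Q$ and $B$. It exchanges $i$ and $j$. The induced map of $\R^G$ thus preserves $\nu_{ij}$ and changes the sign of $L_{ij}$, whence
$$\int L_{ij}\,d\nu_{ij}=0 .$$
The probability measure $\nu_{ij}/|\nu_{ij}|$ is obtained by conditioning $\xi+R\be_i$ first on the hyperplane $\{x_i=x_j\}$ and then on its convex subset $F_{ij}$. As
$$\Cov\bigl(L_{ij}(\xi),\xi_i-\xi_j\bigr)=u_{ij}^\top BRu_{ij}=\Delta_{ij}/2=\sigma_{ij}a_{ij},\qquad\Var(\xi_i-\xi_j)=\sigma_{ij}^2,$$
the first conditioning lowers the variance of $L_{ij}$ by exactly $a_{ij}^2$. The second does not increase it, by the Brascamp--Lieb inequality (Lemma \ref{tools} i) in the Appendix). Consequently
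$$\int\bigl(L_{ij}^2-\Var L_{ij}(\xi)\bigr)d\nu_{ij}\le-a_{ij}^2|\nu_{ij}|,$$
which cancels the last sum in \eqref{chain}. By translation invariance the terms of \eqref{first} and \eqref{second} that belong to the cones $C_i$ do not depend on $i$. We arrive at
\begin{equation}\label{three}
f(0)=\nu_0(C_0),\qquad f'(0)=\int L_0\,d\nu_0,\qquad f''(0)\le\int\bigl(L_0^2-\Var L_0(\xi)\bigr)d\nu_0 .
\end{equation}

Next set $b=Q\be_0/2$ and $h(s)=\pk{\xi+R\be_0+sb\in C_0}$. We have $b^\top R^{-1}x=L_0(x)$, $b^\top R^{-1}b=\Var L_0(\xi)$ and $b^\top\be_0=Q_{00}/2=0$. Therefore
$$h(s)=\int\exp\bigl(sL_0-s^2\Var L_0(\xi)/2\bigr)\,d\nu_0,$$
and \eqref{three} says that $f(0)=h(0)$, $f'(0)=h'(0)$ and $f''(0)\le h''(0)$. Since $\Phi^{-1}$ is increasing,
$$(\Phi^{-1}\circ f)''(0)\le(\Phi^{-1}\circ h)''(0).$$
The right-hand side is non-positive by Ehrhard's inequality (Lemma \ref{tools} ii)), because $C_0$ is convex.
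\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\eps>0$ and put
$$\gamma^\eps_\lambda(t)=\gamma_\lambda(t)+\eps\lambda(1-\lambda)|t|^2,\qquad z^\eps(\lambda)=\Phi^{-1}(\theta(\gamma^\eps_\lambda)).$$
By Lemma \ref{comp}, $z^\eps(\lambda)$ decreases to $\Phi^{-1}(\theta(\gamma_\lambda))$ as $\eps\downarrow0$. It is thus enough to show that $z^\eps$ is concave on $[0,1]$. Indeed, the claim for $\ln\theta$ then follows since $\ln\Phi$ is concave and increasing, and \eqref{ehr} follows since the square root of a non-negative affine function is concave.

\emph{Step 1: periodic approximation.} For odd $N\ge3$ identify $G_N=(\Z/N\Z)^d$ with $\Z^d\cap(-N/2,N/2)^d$. For $s\in\Z^d$ and $t\in G_N$ define
$$k_N(s)=\prod_{i=1}^d\Bigl(1-\frac{|s_i|}N\Bigr)_+,\qquad
a_s(\lambda)=\Bigl(\sqrt N\bigl(1-e^{-\gamma_\lambda(s)/\sqrt N}\bigr)\Bigr)^{1/2},\qquad
\rho_N(t)=\frac{N^2}{\pi^2}\sum_{i=1}^d\sin^2\frac{\pi t_i}N,$$
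and, with $\equiv$ denoting congruence modulo $N$,
\begin{equation}\label{periodic}
\gamma_{N,\lambda}(t)=\sum_{s\equiv t}k_N(s)a_s^2(\lambda)+\eps\lambda(1-\lambda)\rho_N(t)+N^{-1}\ind{t\ne0}.
\end{equation}
The function $k_Ne^{-\gamma_\lambda/\sqrt N}$ has finite support and is positive definite on $\Z^d$, by Schoenberg's theorem. Its periodisation $r$ is therefore positive definite on $G_N$, and $r(0)=1$. Since $\sum_{s\equiv t}k_N(s)=1$, the first term in \eqref{periodic} equals $\sqrt N(1-r(t))$ and is a variogram. So is $\rho_N$, and $\rho_N(t)\ge|t|^2/3$. Hence $\sigma_{N,\lambda}\in\mathcal U_{G_N}$.

For fixed $t\ne0$ write $\gamma_{N,\lambda}(t)=\sum_{j\ge0}f_j^2(\lambda)$, where
$$f_0^2(\lambda)=k_N(t)a_t^2(\lambda)+\eps\lambda(1-\lambda)\rho_N(t)$$
and the $f_j^2$, $j\ge1$ are the finitely many remaining terms of \eqref{periodic}. By Lemma \ref{concave} ii), all $f_j\ge0$ are concave. Further, since $t$ has integer coordinates,
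\begin{equation}\label{error}
\sum_{j\ge1}f_j^2(\lambda)\le\sqrt N(1-k_N(t))+N^{-1}\le N^{-1/2}\sum_i|t_i|+N^{-1}\le2N^{-1/2}|t|^2 .
\end{equation}
In particular $\gamma_{N,\lambda}\to\gamma^\eps_\lambda$ pointwise. By Lemma \ref{torus}
\begin{equation}\label{conv}
z_N(\lambda):=z(\sigma_{N,\lambda})\to z^\eps(\lambda),\qquad\lambda\in(0,1).
\end{equation}

\emph{Step 2: concavity on $(0,1)$.} Fix $J=[\delta,1-\delta]$ with $0<\delta<1/2$. For $\lambda\in J$ we have
\begin{equation}\label{lower}
\gamma_{N,\lambda}(t)\ge\eps\delta\rho_N(t)/2\ge\eps\delta|t|^2/6 .
\end{equation}
By Lemmas \ref{comp} and \ref{torus}, $\theta(\gamma_{N,\lambda})\ge\theta(\eps\delta\rho_N/2)\to\theta(\eps\delta|\cdot|^2/2)$, and this limit is positive by \eqref{cell}. Also by \eqref{cell}, $z_N(\lambda)\le\sigma_{N,\lambda}(1,0,\ldots,0)/2$. Thus for large $N$ the functions $z_N$ are uniformly bounded on $J$. They are continuous there, because the $f_j$'s are.

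Fix $\lambda_*\in J$ and $t\ne0$. By Lemma \ref{concave} i) there are numbers $|\beta_j|\le1/\delta$ such that
$$S_\lambda(t):=\Bigl(\sum_{j\ge0}f_j^2(\lambda_*)\bigl(1+\beta_j(\lambda-\lambda_*)\bigr)^2\Bigr)^{1/2}\ge\sigma_{N,\lambda}(t),$$
with equality at $\lambda=\lambda_*$. We make the same choice for $t$ and $-t$ and set $S_\lambda(0)=0$. The weights $\pi_j=f_j^2(\lambda_*)/\gamma_{N,\lambda_*}(t)$ sum to $1$, and by \eqref{error} and \eqref{lower}
$$\frac{\partial_\lambda^2S_\lambda(t)|_{\lambda=\lambda_*}}{S_{\lambda_*}(t)}=\sum_j\pi_j\beta_j^2-\Bigl(\sum_j\pi_j\beta_j\Bigr)^2\le\sum_{j\ge1}\pi_j(\beta_j-\beta_0)^2\le\frac{48}{\eps\delta^3\sqrt N}.$$
For $\lambda$ close to $\lambda_*$, both $S_\lambda$ and $\sigma_{N,\lambda}$ lie in a ball contained in $\mathcal U_{G_N}$. By \eqref{grad}, $z$ is non-decreasing on this ball. Hence the smooth function $g(\lambda)=z(S_\lambda)$ satisfies $g\ge z_N$ near $\lambda_*$ and $g(\lambda_*)=z_N(\lambda_*)$. The chain rule, \eqref{grad} and \eqref{hess} give
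$$g''(\lambda_*)\le\frac{48}{\eps\delta^3\sqrt N}\cdot\frac1{2\varphi(z_N(\lambda_*))}\sum_{t\ne0}\sigma_{N,\lambda_*}(t)\,\varphi(\sigma_{N,\lambda_*}(t)/2)\le\frac K{\sqrt N}.$$
Here $K$ depends neither on $\lambda_*\in J$ nor on the large integer $N$, in view of \eqref{lower} and the bound on $z_N$. By Lemma \ref{concave} iii), $z_N(\lambda)-K\lambda^2/(2\sqrt N)$ is concave on $J$. Letting $N\to\infty$ in \eqref{conv} and then $\delta\downarrow0$, we see that $z^\eps$ is finite and concave on $(0,1)$.

\emph{Step 3: the endpoints.} By symmetry it remains to show that $\liminf_{\lambda\downarrow0}\theta(\gamma^\eps_\lambda)\ge\theta(\gamma_0)$. Let $\lambda\le1/2$. Concavity gives $\sigma_\lambda\ge(1-\lambda)\sigma_0$, so that
$$\gamma^\eps_\lambda(t)\ge\gamma_0(t)-2\lambda\gamma_0(t)+\eps\lambda|t|^2/2 .$$
Hence $\gamma^\eps_\lambda(t)\ge\gamma_0(t)$ unless $\gamma_0(t)>\eps|t|^2/4$, and by Lemma \ref{comp}
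$$\theta(\gamma_0)-\theta(\gamma^\eps_\lambda)\le\sum_{t:\ \gamma_0(t)>\eps|t|^2/4}\bigl(\Phi(\sigma_0(t)/2)-\Phi((1-\lambda)\sigma_0(t)/2)\bigr).$$
Each term tends to $0$ as $\lambda\downarrow0$ and is at most $\bar\Phi(\sqrt\eps|t|/8)$. Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{convex}]
i) Convexity is immediate from \eqref{ehr}. If $c_*(\gamma_i)<c_i<\infty$ for $i=0,1$, then $\frac{c_0c_1}{c_0+c_1}(\gamma_0+\gamma_1)$ is a convex combination of $c_0\gamma_0$ and $c_1\gamma_1$, and so has positive extremal index. If one of the critical scales is infinite, the inequality follows from Lemma \ref{comp}.

ii) Let $\boldsymbol\gamma_k$, $k\ge1$ be independent copies of $\boldsymbol\gamma$. Log-concavity gives
$$\ln\theta\Bigl(n^{-1}\sum_{k\le n}\boldsymbol\gamma_k\Bigr)\ge n^{-1}\sum_{k\le n}\ln\theta(\boldsymbol\gamma_k).$$
The claim follows from the strong law of large numbers and the upper semicontinuity of $\theta$.
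\end{proof}

\begin{proof}[Proof of Theorem \ref{product}]
The variogram $\gamma^*(s,t)=\gamma(s,-t)$ has the same extremal index as $\gamma$, since the reflection maps $\Lambda_n$ onto one of its translates. Moreover
$$0\le\Var\bigl(W(s,t)-W(s,0)-W(0,t)\bigr)=2\gamma'(s)+2\gamma''(t)-\gamma(s,t)-\gamma^*(s,t).$$
With $\gamma^\oplus(s,t)=\gamma'(s)+\gamma''(t)$, Theorem \ref{main} and Lemma \ref{comp} thus yield
$$\theta(\gamma)\le\theta\bigl((\gamma+\gamma^*)/2\bigr)\le\theta(\gamma^\oplus).$$
The rf $Z$ of $\gamma^\oplus$ is a product of two independent rf's, so its maximum over $\Lambda_n$ factorises and $\theta(\gamma^\oplus)=\theta(\gamma')\theta(\gamma'')$.

Let $M$ be the matrix with columns $b_1,\ldots,b_d$. If $\gamma>0$ off the origin, then $\theta(\gamma)\le\theta(\gamma\circ M)$ by \eqref{cell}. The same holds in general, as is seen by adding a nugget that decreases to $0$. Iterating \eqref{fischer}, we bound $\theta(\gamma\circ M)$ by the product of the extremal indices of $n\mapsto\gamma(nb_i)$. Finally, $\gamma(nb_i)\le n^2\gamma(b_i)$, and the variogram $n\mapsto c^2n^2$, $c\ge0$ has extremal index $2\Phi(c/2)-1$.
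\end{proof}

\begin{proof}[Proof of Theorem \ref{tangent}]
The zeros of $\gamma_0$ form a subgroup of $\Z^d$, so the growth condition implies $\inf_{t\ne0}\gamma_0(t)>0$. For the rf $Z$ of $\gamma_0$ we have $\sum_t\mathbb E\{Z^{1/2}(t)\}=\sum_te^{-\gamma_0(t)/8}<\infty$. Hence $\sum_tZ(t)<\infty$ almost surely, and $\theta_0>0$ by \cite[Lem 3.5]{H}. By \eqref{cell}, $\theta_0<1$. Consider the variograms
$$\gamma_\lambda=(1-\lambda)^2\gamma_0+2\lambda(1-\lambda)\kappa+\lambda^2\gamma_1
=\bigl((1-\lambda)\sigma_0+\lambda\sigma_1\bigr)^2+2\lambda(1-\lambda)(\kappa-\sigma_0\sigma_1).$$
Their square roots are concave in $\lambda$ by Lemma \ref{concave} ii). In view of Theorem \ref{main} and the concavity of $\ln\Phi$, it suffices to show that $\theta(\gamma_\lambda)$ has right derivative $D$ at $0$. Let $\lambda\le1/2$. Since $\sigma_\lambda\ge\sigma_0/2$ and every variogram on $\Z^d$ is $O(|t|^2)$,
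\begin{equation}\label{dom}
\bigl|\partial_\lambda\Phi(\sigma_\lambda(t)/2)\bigr|\le C|t|^2e^{-\gamma_0(t)/32},
\end{equation}
which is summable over $t$.

Let $\gamma$ be any variogram that is positive off the origin, let $t\neq 0$ and $s\ne0,t$, and put $c=\Cov(W(s),W(t))$. Given $\tW(t)=0$, the variable $\tW(s)$ has mean $(c-\gamma(s))/2$ and variance $\gamma(s)-c^2/\gamma(t)$. These cannot both vanish, since that would force $\gamma(t-s)=0$. So the conditional law has no atom at $0$, and for finite $T$ the probability $q^T_\gamma(t)$ is continuous in such $\gamma$. Further, if $\sigma(s)>\sigma(t)$, then
$$\pk{\tW(s)\ge0\ \big|\ \tW(t)=0}\le\bar\Phi\bigl((\sigma(s)-\sigma(t))/2\bigr).$$
It follows that $q^T_{\gamma_\lambda}(t)\to q_{\gamma_\lambda}(t)$ as $T\uparrow\Z^d$, uniformly in $\lambda\le1/2$. In particular $q_{\gamma_\lambda}(t)$ is continuous in $\lambda$.

Now add a nugget, integrate \eqref{path} with $A=\Lambda_n$, and let the nugget tend to $0$. Dividing by $n^d$ and letting $n\to\infty$, we obtain by \eqref{dom} and dominated convergence
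$$\theta(\gamma_\lambda)-\theta(\gamma_0)=\int_0^\lambda\sum_{t\ne0}q_{\gamma_u}(t)\,\partial_u\Phi(\sigma_u(t)/2)\,du .$$
The integrand is continuous. At $u=0$ it equals $D$, because there $\partial_u\sigma_u=(\kappa-\gamma_0)/\sigma_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pick}]
By Lemma \ref{grid}, $\HH(\gamma)=\lim_{m\to\infty}m^d\theta(\gamma(\cdot/m))$ and $\HH$ is rotation invariant. Hence i) and iii) follow from Theorems \ref{main} and \ref{product}, and $\HH$ is non-decreasing.

ii) Set $h_i=\HH(\gamma_i)^{\alpha/d}$. If $h_0h_1=0$, the claim follows by monotonicity. Otherwise note that $\HH(c\gamma)=c^{d/\alpha}\HH(\gamma)$ for $\alpha$-homogeneous $\gamma$, by Lemma \ref{grid}. The variogram $(\gamma_0+\gamma_1)/(h_0+h_1)$ is a convex combination of $\gamma_0/h_0$ and $\gamma_1/h_1$, which have Pickands constant $1$. By i) its own Pickands constant is at least $1$.

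iv) The quantity $\omega_m$ of Lemma \ref{grid} is the same for all rotations of $\gamma$. Therefore
$$m^d\theta(\gamma(O\,\cdot/m))\ge\HH(\gamma)-\omega_m$$
for every orthogonal matrix $O$. By Corollary \ref{convex} ii) the same lower bound holds for $m^d\theta(\bar\gamma(\cdot/m))$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{classical}]
Apply \eqref{rw} with $c/m$ in place of $c$, with $\gamma(n)=2|n/m|^\alpha$, and with the variogram $\kappa(n)=\sqrt{2c}\,|n/m|^{(1+\alpha)/2}$. This gives
$$m\,\theta(\gamma)\le m\,\theta(c|\cdot|/m)\exp\Bigl(\frac1m\sum_{n\ge1}f(n/m)\Bigr),\qquad
f(t)=\frac{e^{-ct/8}}{\sqrt{2\pi}}\cdot\frac{\sqrt2\,t^{\alpha/2}-\sqrt{ct}}t .$$
The function $f$ is a difference of two decreasing integrable functions, so the Riemann sums converge. Lemma \ref{grid} and $H_1=1$ yield
$$H_\alpha\le\frac c2\exp\Bigl(\int_0^\infty f(t)\,dt\Bigr)=\frac c2\exp\Bigl(\frac{\Gamma(\alpha/2)}{\sqrt\pi}\Bigl(\frac8c\Bigr)^{\alpha/2}-2\Bigr).$$
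Choose $c$ such that $(8/c)^{\alpha/2}=\sqrt\pi/\Gamma(1+\alpha/2)$.
\end{proof}

\section{Appendix}
The first lemma states the special cases of \cite[Thm 5.1]{BL} and of \cite{Ehr} that were used above.

\begin{lem}\label{tools}
Let $Y$ be a non-degenerate Gaussian vector in a finite-dimensional affine space, and let $K$ be a non-empty open convex subset of that space.

i) For every affine function $L$ we have $\Var(L(Y)\mid Y\in K)\le\Var L(Y)$.

ii) For every direction $b$ the function $s\mapsto\Phi^{-1}(\pk{Y+sb\in K})$ is concave.
\end{lem}

\begin{lem}\label{concave}
Let $a:[0,1]\to[0,\infty)$ be concave.

i) For $\lambda_*\in(0,1)$ there is $\beta\in[-1/(1-\lambda_*),1/\lambda_*]$ such that $a(\lambda)\le a(\lambda_*)(1+\beta(\lambda-\lambda_*))$ on $[0,1]$.

ii) The functions $\sqrt{a^2(\lambda)+c\lambda(1-\lambda)}$, $c\ge0$ and $\sqrt{1-e^{-a^2(\lambda)}}$ are concave on $[0,1]$.

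iii) Let $f$ be continuous on an interval. Suppose that for each interior point $\lambda_*$ there is a $C^2$ function $g$ with $g\ge f$ near $\lambda_*$, $g(\lambda_*)=f(\lambda_*)$ and $g''(\lambda_*)\le K$. Then $f(\lambda)-K\lambda^2/2$ is concave.
\end{lem}

\begin{proof}[Proof of Lemma \ref{concave}]
i) If $a(\lambda_*)=0$, then $a\equiv0$ and we take $\beta=0$. Otherwise take a supporting line at $\lambda_*$; it is non-negative at $0$ and $1$.

ii) Let $c>0$. Replace $a$ by its supporting line $(1-\lambda)x+\lambda y$ at an interior point, where $x,y\ge0$. The polynomial $P=((1-\lambda)x+\lambda y)^2+c\lambda(1-\lambda)$ satisfies
$$2PP''-(P')^2=4x^2y^2-(2xy+c)^2\le0,$$
so $\sqrt P$ is concave. The first function is thus touched at every interior point by a concave majorant, and is concave. For the second function it suffices that $\sqrt{h}$ is increasing and concave on $[0,\infty)$, where $h(x)=1-e^{-x^2}$. With $u=x^2$ we have
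$$2hh''-(h')^2=4e^{-u}\bigl((1-e^{-u})(1-2u)-ue^{-u}\bigr)\le0,$$
since $0\le1-e^{-u}\le u$ and $1-2u\le e^{-u}$.

iii) Otherwise, for some $\eta>0$ and some affine function $l$, the function $f-l-(K+\eta)\lambda^2/2$ has an interior local minimum $\lambda_*$. The same is then true with $g$ in place of $f$, which gives $g''(\lambda_*)\ge K+\eta$.
\end{proof}

\begin{lem}\label{torus}
Let $\gamma_N$ be variograms on $G_N$ that converge pointwise to a variogram $\gamma$ on $\Z^d$. If $\gamma_N(t)\ge c|t|^2$ for some $c>0$ and all $N$ and $t\in G_N$, then $\theta(\gamma_N)\to\theta(\gamma)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{torus}]
Restricting the event in \eqref{cell} to $|t|\le r$ changes its probability by at most $\sum_{|t|>r}\bar\Phi(\sqrt c|t|/2)$, both for $\gamma_N$ and for $\gamma$. For fixed $r$ the Gaussian vectors involved converge in law, and no coordinate of the limit has an atom at $0$. Let $N\to\infty$ and then $r\to\infty$.
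\end{proof}

The approximation of Pickands constants by discrete ones is known, see \cite{DHM}. We need an error bound that is invariant under rotations.

\begin{lem}\label{grid}
Let $\gamma\in\mathcal C_d$ and for integers $m\ge1$ set
$$\omega_m=\E{\sup\bigl\{|Z(s)-Z(t)|:\ |s|,|t|\le\sqrt d,\ |s-t|\le\sqrt d/m\bigr\}}.$$
Then $0\le\HH(\gamma)-m^d\theta(\gamma(\cdot/m))\le\omega_m$ and $\omega_m\to0$. Moreover $\HH(\gamma\circ M)=|\det M|\,\HH(\gamma)$ for every invertible matrix $M$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{grid}]
Write $\ell(K)=\E{\sup_{t\in K}Z(t)}$ for compact $K$. This set function is translation invariant and subadditive. It is finite because the supremum of a continuous Gaussian rf over $K$ has Gaussian tails, and so $\omega_m\to0$ by dominated convergence. If $x_i\ge y_i$ for all $i$, then $\max_ix_i-\max_iy_i\le\sum_i(x_i-y_i)$. Applying this to the unit cubes of $[0,n]^d$ gives
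$$0\le\ell([0,n]^d)-\ell([0,n]^d\cap m^{-1}\Z^d)\le n^d\bigl(\ell([0,1]^d)-\ell([0,1]^d\cap m^{-1}\Z^d)\bigr)\le n^d\omega_m ,$$
and the first claim follows as $n\to\infty$. For fixed $k$ the set $M[0,n]^d$ is covered by $(|\det M|+o(1))(n/k)^d$ translates of $[0,k]^d$. Letting $n\to\infty$ and then $k\to\infty$ shows that $\HH(\gamma\circ M)\le|\det M|\HH(\gamma)$. The same bound for $\gamma\circ M$ and $M^{-1}$ gives equality.
\end{proof}

\end{document}
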